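# Message Complexity of Sequential Hypothesis Testing with Byzantine Sensors and Lossy Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies sequential binary hypothesis testing in a fixed network of $m$ sensors, at most $c\ge1$ of which are Byzantine, with $m\ge2c+2$ and error probabilities $e^{-L}$. Over reliable links in a $(c+1)$-connected network, signed voting is known to come within $O(\sqrt L)$ of the optimal delay with a number of messages independent of $L$. We show that this is impossible when packets are lost independently, losses are not reported, and sensors share no randomness. On every $(c+1)$-connected network with ideal signatures, the least relative excess delay decays doubly exponentially in the worst-case expected number of honest transmissions, down to order $L^{-1/2}$. In particular, $\Theta(\log\log L)$ expected transmissions are necessary and sufficient for excess delay $O(\sqrt L)$, whereas a deterministic budget must be $\Theta(\log L)$. The optimal order is attained by a voting scheme in which the attacker must either speed up the test or reveal who is honest. Without $(c+1)$-connectivity, matching the fusion center delay to first order takes $\Omega(\log L)$ transmissions, and $\Omega(L)$ if $m\le3c+1$. An example attains both orders.**

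***Index Terms*—Sequential analysis, Byzantine attack, link failure, message complexity, lower bounds.**

## I. Introduction

*Background and Motivation:*

Voting is an economical way to distribute a sequential test. Mei [2] showed that one-shot reports from the sensors suffice for first-order optimality. Li, Mo and Hao [1] extended this to networks with $c$ Byzantine sensors and no fusion center. They proved that the worst-case delay of any test is at least $L/((m-2c)D_\theta)+O(1)$, where $D_\theta$ is the Kullback–Leibler divergence of one observation. Their *distributed voting SPRT* (DVSPRT) comes within $O(\sqrt L)$ of this limit. On a network with $M$ links it sends $O(mM)$ messages, whatever the error probability.

Two impairments of communication are treated separately in [1]. Manipulated messages are handled by digital signatures on $(c+1)$-connected graphs [1, Corollary 5]. Random link failure leaves the first-order delay unchanged, each vote being offered to a link until it gets through [1, Theorem 5]. The message cost of handling both together is not analyzed there. A sensor that hears no acknowledgment then faces a dilemma. If it stops transmitting, it may abandon an honest neighbor. If it continues, a Byzantine neighbor can exhaust it by pretending to be deaf.

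The qualitative form of this dilemma is known. Aguilera, Chen and Toueg [3] proved that, in asynchronous systems with crashes and lossy links, reliable communication cannot eventually fall silent without a failure detector. Their theorem demands certain delivery, whereas a sequential test has a clock and can tolerate rare failures. In distributed detection, Mallick and Chebolu [4] recently determined the optimal fixed-sample error exponent with Byzantine sensors and signatures on arbitrary undirected graphs. Their links are reliable, and a bounded number of transmissions again suffices. Bajović et al. [5] analyzed detection over random links with honest sensors that communicate at every step. We know of no earlier bound that ties the necessary number of messages to the error probability in the combined model.

*Our work and contribution:*

We count the expected number of packets sent by honest sensors under the worst attack. Losses are independent and unreported, randomization is private, and signatures are ideal. For $c\ge1$ and $m\ge2c+2$, the results are as follows.

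(1) On any network, $B$ expected packets force an excess delay of at least $L\exp(-e^{O(B+1)})-O(\sqrt L)$ (Theorem 1). Hence bounded message complexity rules out even order-1 optimality.

(2) On every $(c+1)$-connected network, a scheme named CVSPRT (*census voting SPRT*) attains the doubly exponential decay (Theorem 2). It keeps the delay guarantee of [1] with $O(\log\log L)$ expected packets, which is optimal. Any scheme with a deterministic budget needs $\Omega(\log L)$ (Corollary 1).

(3) The connectivity condition of [1] is exactly the condition for such sparse communication. Without it, order-1 optimality needs $\Omega(\log L)$ packets, and $\Omega(L)$ if $m\le3c+1$ (Theorem 3). One family of networks attains both bounds (Theorem 4).

Signed votes and the flip-attack are taken from [1]. Using a faulty node that ignores its messages to bound honest traffic goes back to Dolev and Reischuk [6]. The two-faced attack in Theorem 3 follows the partition argument of Dwork, Lynch and Stockmeyer [7]. Theorem 4 uses Lamport's idea [8] that a missing message carries information.

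*Organization:*

Section II gives the model and Section III the lower bound. Section IV presents CVSPRT, Section V treats lower connectivity, and Section VI concludes. The longer proofs are in the appendices.

*Notations:*

We write $x^+=\max\{x,0\}$, and logarithms are natural unless a base is shown. Asymptotic statements refer to $L\to\infty$. Implied constants, and the meaning of "large $L$", depend only on the graph, the link probabilities, $c$ and the observation laws.

## II. Problem Formulation

### A. Observations and Network

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $m$ sensors and $M\ge1$ links. It is *$(c+1)$-connected* if deleting any $c$ or fewer sensors leaves it strongly connected. Under $H_\theta$, $\theta\in\{0,1\}$, the observations $z_j(k)$ are i.i.d. over sensors and time with known law $\nu_\theta$. Define

$$S_j^\theta(t)\triangleq\sum_{k=1}^t\log\frac{\mathrm d\nu_\theta}{\mathrm d\nu_{1-\theta}}(z_j(k)).$$

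**Assumption 1 (Observations)** The laws $\nu_0,\nu_1$ are mutually absolutely continuous. Under $H_\theta$, $S_j^\theta(1)$ has mean $D_\theta\in(0,\infty)$ and variance $\sigma_\theta^2<\infty$.

In each slot a sensor observes, may send one packet of arbitrary content on each outgoing link, receives, and may decide. It acts on its own history and on private randomness that is independent across sensors. It may keep communicating after deciding. Sensor $i$ decides $f_i\in\{0,1\}$ at time $T_i$.

**Assumption 2 (Unreported loss)** In each slot, link $e$ is up with probability $p_e\in(0,1)$, independently of everything else. A packet is delivered exactly when its link is up, and the receiver knows the link it came on. The sender does not learn the link state. The receiver cannot tell a lost packet from no packet.

Acknowledgments are allowed, but they are ordinary packets. We set

$$\ell_e\triangleq-\log(1-p_e),\qquad \ell\triangleq\max_e\ell_e .$$

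### B. Attack Model

**Assumption 3 (Byzantine attack)** The attacker knows $\theta$ and controls a set $\mathcal C$ of at most $c$ sensors, fixed in advance. It may use the entire past and the current observations and honest packets. It cannot use future observations or current and future link states, and it cannot forge an honest sensor's signature. Unless stated otherwise,

$$c\ge1,\qquad n\triangleq m-2c\ge2 .$$

In the *flip-attack* [1], the compromised sensors follow the scheme on simulated i.i.d. data of law $\nu_{1-\theta}$. All attacks in our lower bounds only run copies of the scheme on real or simulated data and drop packets. They need no eavesdropping.

**Remark 1** If $m=2c+1$, a local SPRT attains the limit $L/D_\theta+O(1)$ with no communication. This is why we assume $n\ge2$.

### C. Performance Evaluation

A scheme is *admissible* if every honest sensor errs with probability at most $e^{-L}$ under each hypothesis and attack. Let $t_\theta^*\triangleq L/(nD_\theta)$, which is the first-order optimal delay of a fusion center under attack [1].

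**Definition 1** The *excess delay* and the *message complexity* of a scheme are

$$\Delta\triangleq\max_\theta\,\sup_g\,\max_{i\notin\mathcal C}\big(\mathbb E_\theta^g[T_i]-t_\theta^*\big),\qquad B\triangleq\max_\theta\,\sup_g\,\mathbb E_\theta^g[\text{packets sent by honest sensors}],$$

where $g$ ranges over all attacks. A family of admissible schemes is *order-1 optimal* if $\Delta\le o(L)$. A scheme has *deterministic budget* $\bar B$ if honest sensors send at most $\bar B$ packets almost surely, under each hypothesis and attack.

Two standard inequalities are used throughout. The first is Ville's inequality,

$$\mathbb P_{1-\theta}\Big(\sup_tS_j^\theta(t)\ge x\Big)\le e^{-x}. \tag{1}$$

For the second, let $P$ and $Q$ differ only in that the sensors of a set $\mathcal X$ have data of law $\nu_1$ under $P$ and $\nu_0$ under $Q$. Put $Z_t=\sum_{j\in\mathcal X}S_j^1(t)$. Every event $A$ determined by the first $t$ slots satisfies

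$$P(A)\le P(Z_t>x)+e^xQ(A). \tag{2}$$

## III. Fundamental Limits

The *closed run* of a set of sensors is their execution when they receive nothing from outside the set. Let $F_j$ be the event that every packet in the closed run of $\{j\}$ is lost. It depends only on the data, private randomness and outgoing link states of $j$. Thus $F_1,\dots,F_m$ are independent.

The key fact is that a sensor that hears nothing cannot afford to call for help indefinitely.

**Lemma 1** For a scheme with $B<\infty$, put $b=B+1$ and

$$\psi(B)\triangleq2\ell b^2e^{\ell b}+\log(2b).$$

Then $\mathbb P_\theta(F_j)\ge e^{-\psi(B)}$ for all $j$ and $\theta$. With deterministic budget $\bar B$, we have $\mathbb P_\theta(F_j)\ge e^{-\ell\bar B}$.

**Proof** Consider the attack in which $\mathcal C=\{j\}$ and $j$ follows the scheme on its true data but discards all incoming packets. Let $N_j\le\infty$ be the number of packets it sends, which is the number in its closed run. Let $Y$ be the number of packets sent to $j$. Their senders are honest, so $\mathbb E[Y]\le B$ and $\mathbb P(Y\le b)\ge1/b$.

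This execution does not depend on the states of the links into $j$. Given the execution, all $Y$ packets are therefore lost with probability at least $e^{-\ell Y}$. On that event, induction over the slots shows that it coincides with the execution without attack. There $j$ is honest and its packets are counted, so

$$\mathbb E\big[N_je^{-\ell Y}\big]\le B. \tag{3}$$

With $N=2b^2e^{\ell b}$, (3) gives $\mathbb P(Y\le b,\,N_j>N)\le1/(2b)$. Hence $\mathbb P(N_j\le N)\ge1/(2b)$. The closed run does not depend on the outgoing link states, so

$$\mathbb P_\theta(F_j)\ge\mathbb E\big[e^{-\ell N_j}\big]\ge\frac{e^{-\ell N}}{2b}=e^{-\psi(B)}.$$

With a deterministic budget, $Y\le\bar B$ almost surely. The two executions then coincide with positive conditional probability, which forces $N_j\le\bar B$ almost surely. □

So, with probability at least $e^{-m\psi(B)}$, no packet is ever delivered and each sensor must decide alone. Under the flip-attack the lost time cannot be recovered on other sample paths. This gives the next theorem, proved in Appendix A.

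**Theorem 1** Under Assumptions 1–3, on any network, every admissible scheme with $B<\infty$ satisfies

$$\Delta\ge\frac{L}{6D_\theta}\,e^{-m\psi(B)}-O(\sqrt L),\qquad\theta=0,1. \tag{4}$$

With deterministic budget $\bar B$, the same holds with $\ell\bar B$ in place of $\psi(B)$.

Since $\log\psi(B)=\ell B+O(\log(B+2))$, order-1 optimality requires $B\to\infty$. Likewise, $\Delta\le O(\sqrt L)$ requires

$$B\ge(1-o(1))\,\frac{\log\log L}{\ell}.$$

## IV. Voting Scheme with a Census

### A. Census Voting SPRT

To reach Theorem 1, a sensor must answer persistent requests from honest sensors and ignore those from the attacker. CVSPRT separates the two by holding a census of early, weaker votes. If a compromised sensor takes part, the census collects enough votes to end the test ahead of $t_\theta^*$. If none does, it lists only honest sensors.

Let $L'=L+m\log2$. Sensor $j$ signs an *early vote* for $H_\theta$ when $S_j^\theta$ first reaches $L'/(n+1)$, and a *full vote* when it first reaches $L'/n$. A *certificate* for $H_\theta$ consists of early votes from $m-c+1$ distinct sensors, or full votes from $m-c$ distinct sensors. Every sensor stores all validly signed votes that it receives.

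A *block* is a sequence of $w$ consecutive slots, where $w$ is a fixed integer such that

$$m^2\,\mathbb P\big(\mathrm{Binomial}(w,\min_ep_e)<m\big)\le1/16. \tag{5}$$

For an integer parameter $K$, define

$$N=\min\big\{16^K,\lfloor\tfrac12\log_2L\rfloor\big\},\qquad s_r=\big\lceil t_\theta^*+2^{r-N}L\big\rceil,\quad 0\le r\le N.$$

Algorithm 1 runs once for each $\theta$. The two instances operate separately, with tagged contents merged into one packet when necessary. Sensor $j$ decides $H_\theta$ the first time it holds a certificate for $H_\theta$ or $S_j^\theta$ reaches $L'$. Ties are broken arbitrarily, and deciding does not halt the algorithm.

**Algorithm 1** CVSPRT at sensor $j$, instance $\theta$

1. If $j$ has not signed its early vote by time $\tau=\lceil L'/((n+\frac12)D_\theta)\rceil$, it never transmits in this instance. Otherwise it *participates* in the steps below.
2. *Census.* During the next $2K$ blocks, send all stored early votes on every outgoing link in every slot. After the first $K$ blocks, fix $\mathcal W_j$ as the set of sensors whose early votes are stored.
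3. *Rounds.* For $r=0,\dots,N$, round $r$ consists of the two blocks after time $s_r$. While *active*, send all stored full votes (possibly none) on every outgoing link in every slot.
   - If $|\mathcal W_j|>m-c$, never be active.
   - If $|\mathcal W_j|<m-c$, be active throughout every round.
   - If $|\mathcal W_j|=m-c$, be active throughout every round that $j$ begins without a certificate. In any other round, become active for the remainder of the round upon receiving a packet of this instance over a link from a member of $\mathcal W_j$.

A packet contains at most $2m$ votes. The sensors need no knowledge of the topology.

### B. Performance Analysis

**Theorem 2** Suppose Assumptions 1–3 hold and $\mathcal G$ is $(c+1)$-connected. For large $L$ and every integer $K$ with $n\le K\le\log L$, CVSPRT is admissible. Uniformly in $K$, it satisfies

$$B\le2wMK+O(1),\qquad \Delta\le O\big(L\,2^{-16^K}+\sqrt L\big). \tag{6}$$

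The proof is in Appendix B. Together with Theorem 1, it determines the order of the trade-off.

**Corollary 1** Under the conditions of Theorem 2, there is a constant $a$ with the following property. For $a\sqrt L\le d\le L/a$, the least message complexity of an admissible scheme with $\Delta\le d$ is

$$\Theta\big(\log\log(L/d)\big),$$

and the least deterministic budget is $\Theta(\log(L/d))$. Moreover, order-1 optimality is attainable with $B\le B_L$ if and only if $B_L\to\infty$.

**Proof** If $\Delta\le d$, then (4) gives $m\psi(B)\ge\log(L/d)-O(1)$. For a deterministic budget it gives $m\ell\bar B\ge\log(L/d)-O(1)$. These are the lower bounds.

For the first upper bound, take $K=\lceil\log_{16}(2\log_2(L/d))\rceil$ in (6). Then $\Delta\le O(d^2/L+\sqrt L)\le d$ when $a$ is large. For the second, omit steps 1 and 2, keep every sensor active in every round, and take $N=\log_2(L/d)+O(1)$. The budget is $4wM(N+1)$, and (8) and (10) in Appendix B give $\Delta\le d$. The last statement follows from (4) and (6). □

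**Remark 2** Both impairments are needed for unbounded complexity. With reliable links, signed DVSPRT sends $O(mM)$ messages [1]. With lossy links and $c=0$, omit the census and set $\mathcal W_j=\mathcal V$. Appendix B then gives $B=O(1)$ and $\Delta\le O(\sqrt L)$ for $N=\lfloor\frac12\log_2L\rfloor$.

## V. Networks of Lower Connectivity

### A. Fundamental Limits

If $c$ sensors can disconnect the network, an honest sensor may never collect $m-c$ votes. It must then treat the absence of messages as evidence, which is sound only if many packets would otherwise have been sent. Appendix C proves the following bounds.

**Theorem 3** Suppose Assumptions 1–3 hold and $\mathcal G$ is not $(c+1)$-connected.

(a) Every order-1 optimal family has $B\ge(1-o(1))(\log L)/\ell$.

(b) If $m\le3c+1$, every order-1 optimal family has $B=\Omega(L)$.

(c) If $m\ge3c+2$ and the reverse of every link is a link, no order-1 optimal family exists.

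For networks with two-way links this gives a dichotomy. Either any $B\to\infty$ suffices for order-1 optimality, or no $B=o(L)$ does.

### B. Achievability

Fix two sensors $u$ and $v$. Let $\mathcal G_{uv}$ be the complete digraph with all outgoing links of $u$ deleted except $(u,v)$. Deleting $v$ destroys its strong connectivity, so Theorem 3 applies.

**Theorem 4** Suppose Assumptions 1–3 hold on $\mathcal G_{uv}$, and $\ell_e\ge\max\{D_0,D_1\}$ for every link. Then order-1 optimality is attainable. The least message complexity that attains it is $\Theta(L)$ if $m\le3c+1$, and $\Theta(\log L)$ if $m\ge3c+2$.

The construction is in Appendix D. It shows that $(c+1)$-connectivity is not necessary for order-1 optimality itself, and that the orders in Theorem 3(a) and (b) cannot be raised in general.

## VI. Conclusion and Future Work

For $c\ge1$ and $m\ge2c+2$, the bounded message complexity of optimal voting does not survive Byzantine relays combined with unreported packet loss. On $(c+1)$-connected networks, the cost of excess delay $O(\sqrt L)$ is $\Theta(\log\log L)$ expected packets. On all other networks, even order-1 optimality costs at least order $\log L$.

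The leading constants in Theorems 1 and 2 do not match, and their exact dependence on the graph is open. So is the classification of the remaining digraphs, for which Theorem 4 exhibits two different orders.

## Appendix A
## Proof of Theorem 1

By symmetry take $\theta=1$, and write $D=D_1$ and $t^*=t_1^*$. Let $P$ be the law under $H_1$ and the flip-attack on a set $\mathcal C$ of size $c$. Fix $i\notin\mathcal C$.

*Step 1: Sensor $i$ cannot stop much before $t^*$.* Choose $\mathcal C'$ of size $c$, disjoint from $\mathcal C\cup\{i\}$. Let $Q$ be the law under $H_0$ and the flip-attack on $\mathcal C'$. The data fed to the sensors differ in law only on the $n$ sensors outside $\mathcal C\cup\mathcal C'$.

For $t<t^*$, apply (2) to $\{T_i\le t,f_i=1\}$ with $x=(L+nDt)/2$. Admissibility and Chebyshev's inequality give

$$P(T_i\le t)\le e^{-L}+\frac{4n\sigma_1^2t}{(L-nDt)^2}+e^{-(L-nDt)/2}.$$

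Sum over the integers $0\le t<t^*$, bounding the terms with $t>t^*-\sqrt L$ by one. This yields

$$\mathbb E_P(t^*-T_i)^+=O(\sqrt L). \tag{7}$$

*Step 2: Sensor $i$ is sometimes very late.* Let $\delta$ be the lower bound on $\mathbb P_\theta(F_j)$ from Lemma 1, and let $t=\lfloor2L/(3D)\rfloor$. Let $T^\circ$ and $f^\circ$ be the decision time and decision in the closed run of $\{i\}$. Let $A$ be the event that all packets of that run through slot $t$ are lost. Then $\mathbb P_1(A)\ge\delta$.

On $A\cap\bigcap_{j\ne i}F_j$, no packet is delivered through slot $t$, so $i$ follows its closed run. Independence and admissibility without attack imply

$$\delta^{m-1}\,\mathbb P_\theta(A,\ T^\circ\le t,\ f^\circ=1-\theta)\le e^{-L},\qquad\theta=0,1.$$

Apply (2) with $\mathcal X=\{i\}$ and $x=3L/4$ to the event $\{A,\ T^\circ\le t,\ f^\circ=1\}$. Since $\mathbb P_1(S_i^1(t)>3L/4)=O(1/L)$, we obtain

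$$\delta^{m-1}\,\mathbb P_1(A,\ T^\circ>t)\ge\delta^m-e^{-L}-e^{-L/4}-O(1/L).$$

Lemma 1 holds for both data laws, so it also covers the flipped sensors. Therefore $P(T_i>t)\ge\delta^m-O(1/L)$.

Because $n\ge2$, the event $T_i>t$ implies $T_i-t^*\ge L/(6D)$. Now (4) follows from (7) and

$$\mathbb E_P[T_i]-t^*=\mathbb E_P(T_i-t^*)^+-\mathbb E_P(t^*-T_i)^+.\qquad\square$$

## Appendix B
## Proof of Theorem 2

*Error probability.* A false certificate contains $n+1$ early votes or $n$ full votes of honest sensors. By (1) and independence, an honest sensor errs with probability at most

$$\Big[\tbinom m{n+1}+\tbinom mn+1\Big]e^{-L'}\le2^me^{-L'}=e^{-L}.$$

*Preliminaries.* Fix the true hypothesis $\theta$ and an attack, and drop the index $\theta$. Let $\mathcal H=\mathcal V\setminus\mathcal C$. Unless stated otherwise, we consider the instance of the true hypothesis. For large $L$, the census and the rounds occur in order without overlap.

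Call a block *good* if each ordered pair of honest sensors is joined by a path in $\mathcal H$ whose links are up at strictly increasing slots of the block. Each pair is joined by a path in $\mathcal H$ with fewer than $m$ links. Traversing it greedily and using (5), we see that a block is good with probability at least $15/16$. This event is independent of the past and of all observations.

For $i\in\mathcal H$, let $U_i$ be the first time $S_i$ reaches $L'$, and let $\bar t=L/D$. The expected overshoot is at most $(\sigma^2+D^2)/D$ by Lorden's inequality [9]. Wald's identities then give $\mathbb E[U_i]=O(L)$ and $\mathbb E(S_i(U_i)-DU_i)^2=\sigma^2\mathbb E[U_i]$. Hence $\mathbb E(U_i-\bar t)^+=O(\sqrt L)$. Since $T_i\le U_i$,

$$\mathbb E[T_i]\le\mathbb E\min\{T_i,\bar t\}+O(\sqrt L). \tag{8}$$

Let $\rho_0$ be the first round before which all honest sensors have signed their full votes. Let $\rho$ be the first round from $\rho_0$ on whose two blocks are good. Either is $\infty$ if there is no such round.

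We have $s_r=O(L)$ and $s_r-t^*\ge2^r\sqrt L$. Chebyshev's inequality thus gives $\mathbb P(\rho_0>r)=O(4^{-r})$ for $r\le N$. Consequently,

$$\mathbb P(\rho>r)\le\mathbb P(\rho_0>r)+\sum_{k=0}^r\mathbb P(\rho_0=k)\,8^{-(r-k+1)}=O(4^{-r}). \tag{9}$$

Define $J=s_\rho+2w-t^*$ if $\rho\le N$, and $J=\bar t$ otherwise. Then $J\ge0$, and (9) gives

$$\mathbb E[J]=O(L2^{-N}). \tag{10}$$

Let $A$ be the event that all honest sensors participate. Chebyshev's inequality gives $\mathbb P(A^c)=O(1/L)$. Let $E$ be the event that $|\mathcal C|<c$ or that $\mathcal W_j$ meets $\mathcal C$ for some honest participant $j$. Both events are determined by the middle of the census.

*Claim 1. On $A\cap E$, a good block in the second half of the census gives every honest sensor a certificate.*

At the middle of the census, the honest sensors together hold early votes of at least $m-c+1$ sensors. A good block carries each of these votes to every honest sensor.

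*Claim 2. On $A\setminus E$, if $\rho\le N$, every honest sensor holds a certificate after round $\rho$.*

Here $|\mathcal H|=m-c$ and $\mathcal W_j\subseteq\mathcal H$ for all honest $j$. So each honest sensor either is always active or has $\mathcal W_j=\mathcal H$. If some honest sensor begins round $\rho$ without a certificate, it is active, and the first block activates all of $\mathcal H$. The second block then delivers all $m-c$ honest full votes to every honest sensor.

*Delay.* The second half of the census has link states independent of $A\cap E$. By Claim 1,

$$\mathbb E\big[\min\{T_i,\bar t\}\,\big|\,A\cap E\big]\le\tau+2Kw+16^{-K}\bar t\le t^*$$

for large $L$. The last step uses $16^{-K}\le16^{-n}<\frac1n-\frac1{n+1/2}$.

On $A\setminus E$, Claim 2 gives $\min\{T_i,\bar t\}\le t^*+J$. The event $A^c$ contributes $O(1)$. By (8) and (10),

$$\mathbb E[T_i]\le t^*+O(L2^{-N}+\sqrt L),$$

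which is the delay bound in (6).

*Messages.* By (1), an honest sensor participates in the false instance with probability at most $e^{-L'/(n+1)}$. That instance therefore costs $o(1)$ packets in expectation. In the true instance, the census costs at most $2wMK$ packets and each round at most $2wM$.

Let $G$ be the event that $A$ occurs and each half of the census contains a good block. Then $\mathbb P(G^c)\le2\cdot16^{-K}+O(1/L)$. By the choice of $N$, the rounds on $G^c$ contribute at most $2wM(N+1)\mathbb P(G^c)=O(1)$.

On $G$, every honest $j$ has $\mathcal W_j\supseteq\mathcal H$. So either $j$ is never active or $\mathcal W_j=\mathcal H$. In particular, no compromised sensor can activate an honest one. Once all honest sensors hold certificates, they send nothing in later rounds. By Claims 1 and 2, they transmit in at most $\min\{\rho,N\}+1$ rounds, which has expectation $O(1)$ by (9). □

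## Appendix C
## Proof of Theorem 3

There are a set $\mathcal C$ with $|\mathcal C|\le c$ and sensors $i,i'\notin\mathcal C$ such that $\mathcal G-\mathcal C$ has no path from $i'$ to $i$. Enlarge $\mathcal C$ to size $c$, avoiding $i$ and $i'$. Let $\mathcal R\ni i$ be the set of sensors that reach $i$ in $\mathcal G-\mathcal C$. Then $|\mathcal R|\le m-c-1$, and every link entering $\mathcal R$ starts in $\mathcal C$.

Let $P$ be the law of the closed run of $\mathcal R$ under $H_1$. This is the actual execution of $\mathcal R$ when $\mathcal C$ is compromised and silent. Hence the number $Y_t$ of packets sent by $\mathcal R$ through slot $t$ satisfies $\mathbb E_P[Y_t]\le B$.

In each case we choose a set $\mathcal X$ with $i\in\mathcal X\subseteq\mathcal R$ and $|\mathcal X|\le n-1$. Let $Q$ be the law of the closed run of $\mathcal R$ when the data of $\mathcal X$ are changed to law $\nu_0$. We show that, for a suitable $\kappa$ and all $t,y\ge0$,

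$$e^{-\kappa-\ell y}\,Q(T_i\le t,\ f_i=1,\ Y_t\le y)\le e^{-L}. \tag{11}$$

*Case (a): $\kappa=m\psi(B)$.* Choose $\mathcal C'\subseteq\mathcal R\setminus\{i\}$ of size $\min\{c,|\mathcal R|-1\}$, and let $\mathcal X=\mathcal R\setminus\mathcal C'$. Then $|\mathcal X|\le n-1$. Under $H_0$, let $\mathcal C'$ flip its data and withhold its packets to $\mathcal V\setminus\mathcal R$.

Suppose $F_j$ occurs for all $j\notin\mathcal R$, and the packets of the closed run from $\mathcal X$ to $\mathcal V\setminus\mathcal R$ are lost through slot $t$. Then $\mathcal R$ follows its closed run through slot $t$. The first condition is independent of that run and has probability at least $e^{-\kappa}$ by Lemma 1. Given the run and the first condition, the second has probability at least $e^{-\ell Y_t}$. Admissibility gives (11).

*Case (b): $\kappa=\ell B$.* Keep $\mathcal C'$ and $\mathcal X$. Now $|\mathcal X|\le n-1\le c$. Under $H_0$, let each member of $\mathcal C'$ run two copies of the scheme:

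- The first copies use flipped data and exchange packets only with $\mathcal X$ and each other.
- The second copies use true data and exchange packets only with $\mathcal V\setminus\mathcal R$ and each other.

The copies use independent randomness, and the attacker simulates the links inside $\mathcal C'$ independently for the two groups.

As long as no packet is delivered between $\mathcal X$ and $\mathcal V\setminus\mathcal R$, the execution consists of two independent closed runs. One is the run of $\mathcal R$, with law $Q$. The other is the run of $\mathcal V\setminus\mathcal X$ under $H_0$.

The latter also arises when $\mathcal X$ is compromised and silent. So $\mathcal V\setminus\mathcal R$ sends at most $B$ packets in it on average. By Jensen's inequality, all of its packets to $\mathcal X$ are lost with probability at least $e^{-\ell B}$. Packets from $\mathcal X$ to $\mathcal V\setminus\mathcal R$ are treated as in (a), and (11) follows.

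*Case (c): $\kappa=0$.* Choose $i$ in a smallest component of $\mathcal G-\mathcal C$. Then $|\mathcal R|\le(m-c)/2<n$. Take $\mathcal X=\mathcal R$ and let $\mathcal C$ be silent under $H_0$ as well. This gives $Q(T_i\le t,f_i=1)\le e^{-L}$ directly, with no restriction on $Y_t$.

*Conclusion.* In cases (a) and (b), suppose that

$$\kappa+4n\ell B\le L/(4n). \tag{12}$$

Set $t=\lfloor L/((n-\frac12)D_1)\rfloor$, $x=(1-\frac1{2n})L$ and $y=4nB$. Since $\mathbb E_P[Z_t]\le(1-\frac1{2n-1})L$, we have $P(Z_t>x)=O(1/L)$. By (2), (11) and Markov's inequality,

$$P(T_i\le t)\le e^{-L}+P(Y_t>y)+P(Z_t>x)+e^{x+\kappa+\ell y-L}\le\frac1{4n}+o(1).$$

In case (c) the final bound holds for every $B$, because the terms involving $y$ are absent. Therefore

$$\mathbb E_P[T_i]\ge t\,P(T_i>t)\ge\Big(\frac{4n-1}{4n-2}-o(1)\Big)t_1^*.$$

This proves (c). In (a) and (b), an order-1 optimal family must violate (12) for all large $L$. Substituting the two values of $\kappa$ gives the stated bounds. □

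## Appendix D
## Proof of Theorem 4

The lower bounds are Theorem 3(a) and (b). For the construction, let $\mathcal U=\mathcal V\setminus\{u,v\}$ and

$$y=\Big\lceil\frac L{\sqrt{\log L}}\Big\rceil,\quad k=\Big\lceil\frac{\log L}{\min_e\ell_e}\Big\rceil,\quad h=\frac Ln+ay,\quad t_\theta=\Big\lceil\frac{h+y}{D_\theta}\Big\rceil,$$

where $a$ is a large constant.

At time $y$, each $j\in\mathcal U$ *guesses* 1 if $S_j^1(y)>0$, and 0 otherwise. It sends its guess to $u$ and $v$ in each of the next $k$ slots. The following steps run for each $\theta$.

1. A sensor $j\in\{u,v\}$ is *exempt* if by time $y+k$ it has received the guess $1-\theta$ from $2c$ members of $\mathcal U$. Let $\xi_j$ be the first slot $s>y+k$ with $S_j^\theta(s)<D_\theta s-y$.
2. Unless exempt, $u$ signs an *objection* to $H_\theta$ at time $\xi_u$ and sends it to $v$ in every slot from $\xi_u$ through $t_\theta$. Unless exempt, $v$ forwards it on all outgoing links in every slot from $\xi_v$ through $t_\theta$ in which it holds it.
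3. At time $t_\theta$, sensor $j$ signs a vote for $H_\theta$ if $S_j^\theta(t_\theta)\ge h$ and, in case $j\in\mathcal U$, it guessed $\theta$. Every sensor sends its stored votes on all outgoing links for the next $2k$ slots.
4. Sensor $i$ then decides $H_\theta$ if it holds $m-c$ votes. A sensor $i\in\mathcal U$ also does so if it holds $m-c-1$ votes from $\mathcal U$ and received no objection signed by $u$ by time $t_\theta$.

In addition, an undecided sensor $i$ decides $H_\theta$ whenever $S_i^\theta$ reaches $L+\log2$.

*Error probability.* Suppose $H_{1-\theta}$ holds. The additional rule errs with probability at most $e^{-L}/2$. The probability that $n$ honest sensors vote for $H_\theta$ is at most $2^me^{-nh}$.

Any other error at sensor $i$ uses the second clause of step 4. It requires that $u$ and $v$ are both honest and that $n-1$ honest members of $\mathcal U$ vote. Neither $u$ nor $v$ can then be exempt. Otherwise $c$ honest members of $\mathcal U$ guessed $1-\theta$, leaving at most $m-c-2$ possible votes from $\mathcal U$.

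The missing objection therefore implies

$$\xi_u+\xi_v+G_1+G_2>t_\theta, \tag{13}$$

where $G_1$ is the waiting time for link $(u,v)$ from slot $\xi_u$, and $G_2$ is that for link $(v,i)$ from slot $\max\{\xi_u+G_1,\xi_v\}$. These four variables are independent of each other and of the honest data in $\mathcal U$.

Each of them is at least $s$ with probability at most $e^{O(y)-D_\theta s}$. For $\xi_u$ and $\xi_v$ this follows from (1), and for the geometric variables $G_1,G_2$ from $\ell_e\ge D_\theta$. Take a union bound over the ways to write $t_\theta+1$ as a sum of four nonnegative integers. It shows that (13) has probability at most $e^{O(y)-h}$, with an implied constant that does not depend on $a$.

The total error probability is thus at most $e^{-L}/2+e^{O(y)-nh}$. This is at most $e^{-L}$ when $a$ is large.

*Delay.* Suppose $H_\theta$ holds. For each honest $j$, Kolmogorov's inequality gives

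$$\mathbb P_\theta\Big(\min_{s\le t_\theta}\big(S_j^\theta(s)-D_\theta s\big)<-y\Big)\le\frac{\sigma_\theta^2t_\theta}{y^2}=O\Big(\frac{\log L}L\Big). \tag{14}$$

An honest guess is wrong with probability at most $(\int\sqrt{\mathrm d\nu_0\,\mathrm d\nu_1})^y=O(1/L)$. A link fails in $k$ given slots with probability at most $1/L$. So, with probability $1-o(1)$, all honest sensors vote, an honest $u$ does not object by time $t_\theta$, and votes traverse all honest paths of length at most two.

On this event, if $v$ is honest or $u$ is compromised, every honest sensor receives $m-c$ votes. Otherwise $\mathcal U$ has at least $m-c-1$ honest members. They decide by the second clause of step 4, and $u$ decides by the first.

Hence $T_i\le t_\theta+2k$ with probability $1-o(1)$, uniformly over attacks. The argument for (8) then gives $\mathbb E[T_i]\le(1+o(1))t_\theta^*$.

*Messages.* Guesses and votes cost $O(\log L)$ packets, and objections cost at most $O(L)$. So $B=O(L)$ for every $m\ge2c+2$.

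By (14), objections to the true hypothesis cost $O(\log L)$ in expectation. If $m\ge3c+2$, then $\mathcal U$ has at least $2c$ honest members. Each honest sensor in $\{u,v\}$ is then exempt for the false hypothesis with probability $1-O(1/L)$, so those objections cost $O(1)$. In this case $B=O(\log L)$. □
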